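# A Wilks Phenomenon for Rank Recovery in Large Topic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—To choose the number of topics by likelihood, one must know how much the fit improves when a nonexistent topic is added. Wilks' theorem does not apply, because the model is singular and its dimension grows with the corpus. We determine this improvement for $L$ words and $M$ documents growing proportionally. Each spurious topic raises twice the maximized log-likelihood by $(\sqrt L+\sqrt M)^2$ to first order. This value does not depend on the true topics, the word frequencies, or the document lengths. The result holds for the global maximum when expected counts are large, and for a locally restricted maximum when documents have only polylogarithmic length. It gives the exact minimal penalty for selecting the number of topics, shows that AIC is consistent unless $L/M$ approaches one, and yields a parameter-free Kullback–Leibler confidence constraint. The resulting test detects a weak topic within a factor of two of the information-theoretic limit.**

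***Index Terms*—Topic models, Rank estimation, Likelihood ratio, Confidence constraints, Nuclear norm.**

## I. Introduction

Collections of documents and images are often summarized by a matrix of counts. Topic models such as probabilistic latent semantic indexing (pLSI) [2] and latent Dirichlet allocation (LDA) [3] assume that the underlying probability matrix has low rank. The rank is the number of topics. Since these models are fitted by likelihood, it is natural to choose the rank by likelihood too.

Behmardi and Raich [1] proposed minimizing the rank over a Kullback–Leibler (KL) confidence set. They found no guarantee for that formulation and analyzed a Frobenius ball instead. They also noted that penalized likelihood had no guarantee of exact rank recovery. Both difficulties concern the likelihood gained by fitting a topic that is not there. Wilks' theorem [4] would equate this gain with the number of added parameters, but the true matrix is a singular point of the larger model, where that theorem fails [5]. In practice the statistic is bootstrapped [6]. Distribution-free bounds for the multinomial divergence [7] do not use the rank.

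The closest results concern problems that a singular value decomposition (SVD) solves. For independence in a table of fixed size, Haberman [8] obtained the largest Wishart eigenvalue as the limit. For principal components in white noise, Bai, Choi, and Fujikoshi [9] showed that the Akaike information criterion (AIC) can be consistent in high dimension. With two or more topics, however, the noise variance does not factor over words and documents. Even the quadratic approximation of the likelihood is then a weighted low-rank problem, which is NP-hard in general [10].

Other methods avoid the likelihood by using singular values [11], anchor words [12], or a moment test for one topic [13]. Landa, Zhang, and Kluger [14] rescale a count matrix so that its noise has the Marchenko–Pastur spectrum. We use their scaling in our lower bound. To our knowledge, the limit of the likelihood ratio itself was unknown.

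Our contributions are as follows. 1) We find this limit and show that it is free of all unknown parameters. 2) We prove a nuclear norm inequality that controls the global optimum of the weighted problem with the exact constant. 3) We obtain the minimal penalty and a guarantee for the KL formulation of [1]. 4) We show that the likelihood ratio test is optimal within a factor of two at every null model in our class.

Section II states the model and Section III defines the estimators. Section IV gives the guarantees, Section V proves the main bounds, and Section VI concludes.

## II. Problem formulation

### A. Sampling model

Document $d$ consists of $n_d$ independent words drawn from column $d$ of an $L\times M$ matrix $\Psi$. This matrix is column stochastic, has positive entries, and has rank $T$. We write $\Psi=\Phi\theta$, where $\Phi$ has $T$ columns, each summing to one. The counts are $n_{ld}$, and $\hat\Psi_{ld}=n_{ld}/n_d$.

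TABLE I. NOTATION

| Symbol | Meaning |
|---|---|
| $N$ | $L+M$ |
| $\tau$ | $(\sqrt L+\sqrt M)^2$ |
| $\nu_r$ | $rL+(r-1)M$, the parameter count up to $O(1)$ |
| $n_+$ | Total number of words, $\sum_d n_d$ |
| $\Lambda_{ld}$, $\lambda$ | Expected count $n_d\Psi_{ld}$, and its minimum |
| $\mu_l$ | Word frequency, $\sum_d\Lambda_{ld}/n_+$ |
| $\circ$ | Entrywise product |

We let $N\to\infty$ with $T$ fixed and $L/M$ bounded away from zero and infinity. "W.h.p." means with probability tending to one.

### B. Assumptions

The following condition is assumed throughout.

*Assumption 1:* For every $\delta>0$ there is a constant $\kappa$ such that, for large $N$, there are sets $A_0$ of words and $B_0$ of documents, each of size at most $\delta N$, with
$$1/\kappa\le\Psi_{ld}/\mu_l\le\kappa\qquad\text{for }(l,d)\notin A_0\times B_0 .$$

We put $\lambda_0=\min\{\Lambda_{ld}:l\notin A_0,\ d\notin B_0\}$. We call the model *regular* if $\Phi,\theta\ge0$ and $\kappa,A_0,B_0$ can be chosen so that, in addition:

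- $\Phi_{lt}\ge\mu_l/\kappa$ for $l\notin A_0$, and $\theta_{td}\ge1/\kappa$ for $d\notin B_0$;
- $\Phi^\top\mathrm{diag}(\mu)^{-1}\Phi$ and $\sum_d(n_d/n_+)\theta_d\theta_d^\top$ have all eigenvalues at least $1/\kappa$.

We measure topic strength by a trimmed chi-square distance. Fix any $\delta_*>0$ with $\delta_*N\le\min(L,M)/4$, and set
$$\Delta_r=\inf\sum_{l\notin A,\ d\notin B}\frac{n_d(\tilde\Psi_{ld}-\Psi_{ld})^2}{\Psi_{ld}} .$$
The infimum is over real matrices $\tilde\Psi$ of rank at most $r$ and sets $A,B$ of size at most $\delta_*N$.

For example, consider LDA with any fixed $\alpha,\beta>0$ and equal lengths $n$. Realize the topics as normalized Gamma variables. The law of large numbers shows that almost every draw is regular, with $\lambda_0\asymp n/L$ and, for small $\delta_*$, $\Delta_{T-1}\asymp n_+$.

## III. Likelihood-based rank recovery

### A. Rank-constrained maximum likelihood

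Define the deviance
$$D(\tilde\Psi)=2\sum_d n_dD_{kl}(\hat\Psi_{\cdot d}\|\tilde\Psi_{\cdot d}),$$
and let $D_r$ be its minimum over column stochastic matrices of rank at most $r$. The likelihood ratio statistic for one more topic is $D_r-D_{r+1}$. We treat two regimes.

*Regime I (large counts):* $\lambda/\log n_+\to\infty$. The minimum defining $D_r$ is global.

*Regime II (short documents):* The model is regular, and the minimum is restricted to the box $\max|\tilde\Psi_{ld}/\Psi_{ld}-1|\le\zeta$. Here $\zeta\to0$ and, for every $\delta$,
$$\zeta^2N\lambda_0/\log^2N\to\infty. \tag{1}$$

For LDA, such a $\zeta$ exists whenever $n/\log^2N\to\infty$. In Regime I we fix an auxiliary $\zeta\to0$ with $\zeta^2\lambda/\log n_+\to\infty$, so (1) holds there too.

### B. Penalized maximum likelihood

For a fixed bound $R>T$ and a penalty $\pi$ per topic, let
$$\hat T_\pi=\arg\min_{1\le r\le R}\,(D_r+r\pi).$$
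Up to $O(1)$ terms, AIC uses $\pi=2N$.

### C. KL confidence-constrained rank minimization

We equip the KL formulation of [1] with a radius computed from the data:
$$\begin{aligned}\text{minimize}\quad&\mathrm{Rank}(\tilde\Psi)\\ \text{subject to}\quad&D(\tilde\Psi)\le\epsilon:=\min_{1\le r\le R}(D_r+r\tau),\\&\tilde\Psi\ge0,\quad 1^\top\tilde\Psi=1^\top.\end{aligned}\tag{2}$$

## IV. Exact rank recovery: theoretical guarantees

### A. The value of a spurious topic

**Theorem 1:** In either regime, suppose that $\Delta_{T-1}/N\to\infty$. Then $D(\Psi)-D_T=\nu_T+o_P(N)$, and for every fixed $r\ge T$,
$$D_r-D_{r+1}=(\sqrt L+\sqrt M)^2+o_P(N).$$

Thus a true topic absorbs noise according to its number of parameters, while a spurious topic absorbs $2\sqrt{LM}$ more. Theorem 1 is the case $T_0=T$ of the following bounds, which also allow weak topics.

**Theorem 2:** In either regime, fix $r\ge1$ and $K>0$.

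1) If $1\le T_0\le r$ and $\Delta_{T_0-1}/N\to\infty$, then
$$D(\Psi)-D_r\le\nu_r+2(r-T_0)\sqrt{LM}-\min(\Delta_r,KN)+o_P(N).\tag{3}$$
2) If $r\ge T$, then
$$D(\Psi)-D_r\ge\nu_r+2(r-T)\sqrt{LM}-o_P(N).\tag{4}$$

For a regular model, both theorems also hold when $D_r$ is minimized only over pLSI models with $r$ topics, that is, over products of two stochastic matrices with inner dimension $r$.

The choice $T_0=1$ is always allowed, since $\Delta_0\gtrsim N^2\lambda_0$. Theorem 2 is proved in Section V.

### B. Recovering the number of topics

**Theorem 3:** Consider Regime I.

1) Suppose $\Delta_{T-1}/N\to\infty$ and $\pi=O(N)$. If $\liminf\pi/\tau>1$, then $\hat T_\pi=T$ w.h.p. If $\limsup\pi/\tau<1$, then $\hat T_\pi=R$ w.h.p.
2) Whatever the strength of the topics, $\Psi$ is feasible for (2) w.h.p. If $\Delta_{T-1}\ge3TN$, the solution of (2) has rank exactly $T$ w.h.p.

*Proof:* 1) For $r<T$, (3) with arbitrarily large $K$ gives $(D_r-D_T)/N\to\infty$ in probability. For $r\ge T$, apply Theorem 1.

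2) With $T_0=1$, (3) gives $D(\Psi)\le D_r+r\tau-M-2\sqrt{LM}+o_P(N)$. This proves feasibility and settles $T=1$. For $T\ge2$, (4) and (3) give
$$\begin{aligned}\epsilon&\le D(\Psi)+M+2T\sqrt{LM}+o_P(N),\\ D_{T-1}&\ge D(\Psi)+3TN-(T-1)\tau+M+2\sqrt{LM}-o_P(N).\end{aligned}$$
Since $\tau+2\sqrt{LM}\le3N$, we get $D_{T-1}-\epsilon\ge3N-o_P(N)$. ∎

Because $2N-\tau=(\sqrt L-\sqrt M)^2$, AIC is consistent whenever $L/M$ stays away from one. The logarithmic factor in the usual minimum description length penalty is unnecessary.

For comparison, suppose that lengths are equal and all entries of $\Psi$ have order $1/L$. The condition of [1] then requires an untrimmed chi-square separation of order $LM$. Part 2 requires a trimmed separation of order $L+M$.

### C. Detecting a weak topic

**Theorem 4:** Consider Regime I, and let $\Psi$ be as in Theorem 1.

1) For fixed $\eta>0$, the test that rejects when $D_T-D_{T+1}>\tau+\eta\sqrt{LM}$ has vanishing size. Its power tends to one at every model of rank $T+1$ in this regime with $\Delta_{T-1}/N\to\infty$ and $\Delta_T\ge(2+2\eta)\sqrt{LM}$.
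2) Let $c<1$, and let $\delta_*$ be small enough. There is a prior on stochastic matrices $\Psi'$ of rank at most $T+1$, with $\Psi'_{ld}/\Psi_{ld}\to1$ uniformly and $\Delta_T(\Psi')\ge c\sqrt{LM}$ w.h.p., against which every test of vanishing size at $\Psi$ has vanishing average power.

*Proof:* The size follows from Theorem 1. Under the alternative, (3) with $r=T_0=T$ and (4) with $r=T+1$ give
$$D_T-D_{T+1}\ge N+\min(\Delta_T,KN)-o_P(N).$$
This proves 1). For 2), see Appendix C. ∎

**Discussion** The box in Regime II cannot simply be dropped. Take $\Psi$ uniform, $n_d=L$, and $M=400L$. Two topics can fit the first word exactly and keep the others uniform. This gains $2E[P\log P]+o_P(1)$ per document, where $P$ is Poisson with mean one, and $2E[P\log P]>1.14$. One topic gains at most $2L+o_P(N)$, since KL divergence is at most chi-square divergence. Hence $D_1-D_2\ge1.13M$ w.h.p., whereas $\tau=1.1025M$.

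The box may be centered at any pilot estimate whose entrywise relative error is at most $\zeta/4$ w.h.p. It then lies between the boxes of widths $\zeta/2$ and $2\zeta$ around $\Psi$. We do not construct such a pilot here.

## V. Proof of the likelihood bounds

### A. Reduction to Gaussian noise

For a candidate $\tilde\Psi$, put
$$Y_{ld}=\sqrt{n_d/\mu_l}\,\tilde\Psi_{ld},\qquad\Theta_{ld}=\sqrt{n_d/\mu_l}\,\Psi_{ld},\qquad W_{ld}=\sqrt{\mu_l/\Psi_{ld}} .$$
Its standardized perturbation is $X=W\circ(Y-\Theta)$. For any matrix $X$, write $f_{ld}=X_{ld}/\sqrt{\Lambda_{ld}}$ and
$$\ell(X)=2\sum_{l,d}\big[n_{ld}\log(1+f_{ld})-\Lambda_{ld}f_{ld}\big].$$
For a stochastic candidate, $f_{ld}=\tilde\Psi_{ld}/\Psi_{ld}-1$ and $\ell(X)=D(\Psi)-D(\tilde\Psi)$.

Let $G$ have independent standard normal entries. Obtain $G^0$ by projecting each column $d$ orthogonally to the unit vector $\sqrt{\Psi_{\cdot d}}$. Set
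$$q(X)=2\langle G^0,X\rangle-\|X\|_F^2 .$$
Let $\mathcal X_\rho$ consist of all $X=W\circ E$ with $\mathrm{Rank}(E)\le\rho$ and $\max|f_{ld}|\le\zeta$.

**Lemma 5:** Fix $\rho$ and $\delta$. The following hold with an absolute constant $C$.

1) W.h.p., every $X\in\mathcal X_\rho$ satisfies $\ell(X)\le C\rho N-\|X\|_F^2/2$, and those supported on $A_0\times B_0$ satisfy $\ell(X)\le C\rho\delta N$.
2) Let $\mathcal X\subset\mathcal X_\rho$ be nonempty and deterministic. If its members vanish on $A_0\times B_0$ and $\sup_{\mathcal X}\|X\|_F^2=O(N)$, then $\sup_{\mathcal X}\ell-\sup_{\mathcal X}q=o_P(N)$.
3) For a deterministic matrix $V$, w.h.p. $|\langle G,V\circ E\rangle|\le C\sqrt{\rho N}\,\|V\circ E\|_F$ for all $E$ of rank at most $\rho$.

*Proof:* See Appendix A. ∎

Call a cell *large* if $|f_{ld}|>\zeta$. Let $m$ be the number of large cells, and let $A_1,B_1$ be the rows and columns that contain them. In Regime II, $m=0$.

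**Lemma 6:** In Regime I, w.h.p. for every stochastic $\tilde\Psi$ of rank at most $r$, the cells of $A_1\times B_1$ contribute at most $-m\zeta^2\lambda/30$ to $\ell$.

*Proof:* See Appendix B. ∎

### B. A nuclear norm inequality

Weights destroy the rank of a perturbation. If they are constant on blocks, however, each strip of rows or columns keeps its rank. The next lemma uses only these strips. For rank one, it is a Gaussian comparison inequality of Gordon's type [15].

**Lemma 7:** Fix $\rho$ and $\eta>0$. Let $(P_s)$ and $(Q_t)$ be decompositions of the identities on $\mathbb R^L$ and $\mathbb R^M$ into a bounded number of orthogonal projections, with ranks $L_s$ and $M_t$. For large $N$, with probability at least $1-e^{-cN}$, every $X$ of rank at most $\rho$ satisfies
$$\langle G,X\rangle\le\sum_s\sqrt{L_s}\,\|P_sX\|_*+\sum_t\sqrt{M_t}\,\|XQ_t\|_*+\eta\sqrt N\,\|X\|_F .$$
The constant $c>0$ and the threshold on $N$ are uniform over the decompositions.

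*Proof:* We use the following theorem of Bandeira, Boedihardjo, and van Handel [16, Sec. 2]. Let $H=\sum_ig_iH_i$ be a symmetric matrix of order $p$, with independent standard normal $g_i$. Let $\sigma^2=\|EH^2\|$, and let $v^2$ be the operator norm of the covariance matrix of its entries. For any deterministic symmetric $H_0$, with probability at least $1-e^{-x^2}$, the spectrum of $H_0+H$ lies within
$$C\big(\sqrt{\sigma v}\log^{3/4}p+vx\big)$$
of the spectrum of $H_0\otimes1+\sum_iH_i\otimes s_i$, where the $s_i$ are free semicircular elements.

For every $\Gamma\succ0$, Lehner's bound [17] gives
$$\sum_iH_i\otimes s_i\preceq(\Gamma^{-1}+E[H\Gamma H])\otimes1 .$$
Indeed, write $s_i=c_i+c_i^*$ with $c_i^*c_j=\delta_{ij}$, put $J=\sum_iH_i\otimes c_i$, and use $J+J^*\preceq\Gamma^{-1}+J^*\Gamma J$.

By rotation invariance, assume that the projections select groups of coordinates. Take
$$H=N^{-1/2}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}\otimes I_\rho ,$$
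for which $\sigma\le1$ and $v^2=2\rho/N$. Let $\Gamma$ be block diagonal, with a $\rho\times\rho$ block $\Gamma_s$ at each row index in group $s$ and $\Gamma'_t$ at each column index in group $t$. Then $E[H\Gamma H]$ has the block $\sum_tM_t\Gamma'_t/N$ at row indices and $\sum_sL_s\Gamma_s/N$ at column indices. For any fixed $\eta'>0$, with probability at least $1-e^{-cN}$,
$$H\preceq\Gamma^{-1}+E[H\Gamma H]+\eta'I .$$

Let $\|X\|_F=1$ and write $X=UV^\top$ with $\|U\|_F^2,\|V\|_F^2\le\sqrt\rho$. Evaluate the last inequality on the vector formed by the rows of $U$ and $V$:
$$\begin{aligned}\frac{2\langle G,X\rangle}{\sqrt N}\le{}&\sum_s\mathrm{tr}\Big(U^\top P_sU\,\Gamma_s^{-1}+\frac{L_s}NV^\top V\,\Gamma_s\Big)\\&+\sum_t\mathrm{tr}\Big(V^\top Q_tV\,\Gamma_t'^{-1}+\frac{M_t}NU^\top U\,\Gamma'_t\Big)+2\eta'\sqrt\rho .\end{aligned}$$

For positive definite $F,F'$, the positive definite solution of $\Gamma F'\Gamma=F$ satisfies
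$$\mathrm{tr}(F\Gamma^{-1}+F'\Gamma)=2\|F^{1/2}F'^{1/2}\|_* .$$
By continuity and compactness, a fixed finite set of matrices $\Gamma$ attains this value within $\eta'$ on any bounded set of positive semidefinite pairs. For row group $s$ the value is $2\sqrt{L_s/N}\,\|P_sX\|_*$, and columns are symmetric. Take a union bound over the finite choices, and choose $\eta'$ small. ∎

### C. The upper bound

Fix $\delta\le\delta_*/2$. The matrix $(\Psi_{ld}/\mu_l)$ has rank $T$. Its rows outside $A_0$ form a bounded set in a space of dimension at most $T$ with the maximum norm. So do its rows in $A_0$, restricted to columns outside $B_0$. The same holds for columns.

Covering these sets by small balls divides words and documents into a bounded number of classes, each contained in or disjoint from $A_0$ or $B_0$. We obtain a matrix $\bar W$, constant on products of classes, with $|\bar W_{ld}/W_{ld}-1|\le\delta$ outside $A_0\times B_0$. Set $\bar W=1$ on that block.

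Let $A\supseteq A_0$ and $B\supseteq B_0$ have size at most $2\delta N$. For a word class $s$, let $P_s$ project onto the vectors that are supported on the class, vanish on $A$, and are orthogonal to the columns of $\Theta$. Let $P'_s$ project onto the orthogonal complement within the class. Define $Q_t,Q'_t$ likewise for documents, and let $P,P',Q,Q'$ be the respective sums. Multiplication by any of these projections commutes with entrywise multiplication by $\bar W$. A superscript $\circ$ means that the rows in $A$ and the columns in $B$ are set to zero.

**Lemma 8:** Suppose $\Delta_{T_0-1}/N\to\infty$, $\mathrm{Rank}(Y)\le r$, and $\|(Y-\Theta)^\circ\|_F=O(\sqrt N)$. Then $PYQ$ is within Frobenius distance $o(\sqrt N)$ of a matrix of rank at most $r-T_0$, uniformly in $Y,A,B$.

*Proof:* Let $\sigma$ be the $T_0$-th singular value of $\Theta^\circ$. Truncating its SVD gives $\Delta_{T_0-1}\le\kappa T\sigma^2$, so $\sigma/\sqrt N\to\infty$. Write $Y^\circ$ in the singular bases of $\Theta^\circ$, partitioned after $T_0$ indices. Then $\|Y_{11}^{-1}\|\le2/\sigma$, and $Y_{12},Y_{21}$ have Frobenius norm $O(\sqrt N)$. The Schur complement $Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ has rank at most $r-T_0$ and differs from $Y_{22}$ by $O(N/\sigma)$. Finally, $PYQ$ is a compression of $Y_{22}$. ∎

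*Proof of (3):* Given a candidate, let $X$ be its standardized perturbation with the blocks $A_0\times B_0$ and $A_1\times B_1$ set to zero. Zeroing a block at most doubles the rank, so $X\in\mathcal X_\rho$ with $\rho=4(r+T)$. By Lemmas 5 and 6,
$$D(\Psi)-D(\tilde\Psi)\le\ell(X)+C\rho\delta N-m\zeta^2\lambda/30 .$$
By part 1 of Lemma 5, this is below $-KN$ if $m>N/\log N$ or $\|X\|_F^2>K'N$, where $K'$ depends only on $K$ and $\rho$. The remaining $X$ form a deterministic family. By part 2, it suffices to bound $q$ on that family. Below, constants in $O(\cdot)$ do not depend on $\delta$.

Take $A=A_0\cup A_1$ and $B=B_0\cup B_1$. Columns of $X$ outside $B$ are orthogonal to $\sqrt{\Psi_{\cdot d}}$. The variables $\langle G_{\cdot d},\sqrt{\Psi_{\cdot d}}\rangle$ are independent standard normals. W.h.p. their squares sum over $B$ to at most $2\delta N$, uniformly in $B_1$. Hence replacing $G^0$ by $G$ costs $O(\sqrt\delta N)$. Let $\bar X$ be $X$ with $W$ replaced by $\bar W$. By part 3 of Lemma 5,
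$$q(X)\le2\langle G,\bar X\rangle-\|\bar X\|_F^2+O(\sqrt\delta N).$$

The matrix $\bar X$ has bounded rank, and there are $e^{o(N)}$ pairs $(A,B)$. Thus Lemma 7 applies simultaneously to all the decompositions $(P_s,P'_s)$ and $(Q_t,Q'_t)$. Each $P'_s\bar X$ has rank at most $\rho$, and the ranks of the $P'_s$ sum to at most $2\delta N$. By Cauchy–Schwarz, these strips contribute $O(\sqrt\delta N)$. So do the strips $\bar XQ'_t$.

Put $k=r-T_0$. The strip $P_s\bar X$ equals $P_sY$ times a diagonal matrix, so its rank is at most $r$. By Lemma 8, $P_s\bar XQ$ is within $o(\sqrt N)$ of rank $k$. The singular values $\sigma_j$ of $P_s\bar X$ therefore satisfy
$$\sum_{j>k}\sigma_j^2\le\|P_s\bar XQ'\|_F^2+o(N).$$
Let $a=\sqrt L/(\sqrt L+\sqrt M)$. Bound $2\sqrt{L_s}\sigma_j$ by $L_s/a+a\sigma_j^2$ for $j\le k$, and by $L_s+\sigma_j^2$ for $k<j\le r$. Summing gives
$$2\sum_s\sqrt{L_s}\|P_s\bar X\|_*\le\Big(\frac ka+T_0\Big)L+a\|P\bar XQ\|_F^2+\|P\bar XQ'\|_F^2+o(N).$$

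The column strips have rank at most $r-1$. Indeed, $\sqrt\mu^{\,\top}Y=\sqrt\mu^{\,\top}\Theta\ne0$, whereas $\sqrt\mu^{\,\top}YQ_t=0$. The same argument gives
$$2\sum_t\sqrt{M_t}\|\bar XQ_t\|_*\le\Big(\frac k{1-a}+T_0-1\Big)M+(1-a)\|P\bar XQ\|_F^2+\|P'\bar XQ\|_F^2+o(N).$$
Since $L/a+M/(1-a)=\tau$, adding the two bounds yields
$$q(X)\le\nu_{T_0}+k\tau-\|P'\bar XQ'\|_F^2+O(\sqrt\delta N).$$

Finally, $(P'\bar XQ')^\circ=\bar W\circ(P'Y^\circ Q'-\Theta^\circ)$, and $P'Y^\circ Q'$ has rank at most $r$. Hence $\|P'\bar XQ'\|_F^2\ge(1-\delta)^2\min(\Delta_r,KN)$. Use $\nu_{T_0}+k\tau=\nu_r+2k\sqrt{LM}$ and let $\delta\to0$. ∎

### D. The lower bound

*Proof of (4):* Fix a small $\delta$. Put $L'=L-|A_0|$, $M'=M-|B_0|$, and $k=r-T$. By Lemma 5, it suffices to construct from $G$ a candidate in the box with a large value of $q$. Its perturbation must vanish on $A_0\times B_0$ and have squared norm $O(N)$. Write $x(E)_{ld}=\sqrt{n_d/\Psi_{ld}}\,E_{ld}$. If $E$ has zero column sums, then $\langle G^0,x(E)\rangle=\langle G,x(E)\rangle$.

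*1) True topics.* Let $\Pi_1$ project onto the matrices $x(\Phi b)$, where $1^\top b=0$ and $b$ vanishes on $B_0$. Write $X_1=\Pi_1G=x(\Phi b)$ and $\theta'=\theta+b$, which has rank $T$ almost surely.

Let $\Pi_2$ project onto the matrices $x(a\theta')$, where $1^\top a=0$ and $a$ vanishes on $A_0$. Write $X_2=\Pi_2(G-X_1)=x(a\theta')$ and $\Phi'=\Phi+a$. Then
$$X_1+X_2=x(\Phi'\theta'-\Psi),\qquad q(X_1+X_2)=\|X_1\|_F^2+\|X_2\|_F^2 .$$

The two projections have ranks $(T-1)M'$ and $T(L'-1)$. Given $X_1$, the matrix $X_2$ is centered Gaussian with covariance $\Pi_2(I-\Pi_1)\Pi_2$. To bound $\mathrm{tr}\,\Pi_1\Pi_2$, enlarge both projections by dropping the zero-sum constraints. One then acts within columns and the other within rows, so only diagonal entries contribute to the trace. These entries are at most $\kappa^2p_l$ and $\kappa^2p'_d$, where $p$ and $p'$ are the leverage scores of $\mathrm{diag}(\mu)^{-1/2}\Phi$ and $\theta'\mathrm{diag}(n_d)^{1/2}$. Hence $\mathrm{tr}\,\Pi_1\Pi_2\le\kappa^4T^2$, and
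$$q(X_1+X_2)=TL'+(T-1)M'+o_P(N).$$

*2) Spurious topics.* Work on the $L'\times M'$ block outside $A_0$ and $B_0$. Following [14], use Sinkhorn's theorem [18] to choose positive $u_l,v_d$ such that
$$S_{ld}=u_l^2W_{ld}^2v_d^2 \tag{5}$$
has all row and column averages equal to one. Since $W$ is bounded above and below, these equations allow a normalization with $u_l,v_d\asymp1$.

Put $H=\sqrt S\circ G$ and $J=H^\top H/N$, so that $\|J\|=O(1)$ w.h.p. Pass to a subsequence on which $L'/N$ and $M'/N$ converge. For fixed $j$, we have $(J^j)_{dd}\to m_j$ in mean square, uniformly in $d$. Here $m_j$ is the $j$-th moment of the Marchenko–Pastur law with upper edge $\lim(\sqrt{L'}+\sqrt{M'})^2/N$. Indeed, the leading terms of the first two moments of $(J^j)_{dd}$ are doubled trees rooted at $d$. Summing over leaves successively uses only the averages of $S$, so the limits equal those for $S\equiv1$.

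Let $g$ be an independent standard Gaussian $M'\times k$ matrix, and let $e$ be the unit vector proportional to $(\sqrt{\mu_l}u_l)$. Define
$$V=\frac{J^jg}{\sqrt{M'm_{2j}}},\qquad U=(I-ee^\top)HV,\qquad X_3=\sqrt S\circ(UV^\top).$$
Concentration of Gaussian quadratic forms in $g$ gives
$$V^\top\mathrm{diag}(S_{l\cdot})V=I+o_P(1)\ \text{ uniformly in }l,\qquad\|U\|_F^2=kN\frac{m_{2j+1}}{m_{2j}}+o_P(N).$$
Thus $\|X_3\|_F^2=\|U\|_F^2+o_P(N)$, while $\langle G,X_3\rangle=\|U\|_F^2$.

The cross term $\langle X_1+X_2,X_3\rangle$ is a quadratic form in $g$ whose matrix has Frobenius norm $O_P(1)$. It is therefore $O_P(\sqrt N)$. As $j\to\infty$, $m_{2j+1}/m_{2j}$ tends to the upper edge. For large fixed $j$, w.h.p.
$$q(X_1+X_2+X_3)\ge\nu_T+k\tau-O(\delta N),$$
with a constant independent of $\delta$.

*3) Feasibility.* We have $X_3=x(a'b')$, where $a'$ has $k$ columns and $1^\top a'=0$. The factors vanish on $A_0$ and $B_0$, respectively. W.h.p. the entries of $U$ and $V$ are $O(\sqrt{\log N})$ and $O(\sqrt{\log N/N})$. We can therefore scale the factors so that $|a'_{li}|\le\omega\mu_l$ and $|b'_{id}|\le\omega$, where
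$$\omega^2=O\big(\log N/\sqrt{N\lambda_0}\big)=o(\zeta).$$

Each column of $X_1$ and each row of $X_2$ is conditionally Gaussian, with covariance dominated by a projection of rank $T$. W.h.p. all have squared norm $O(\log N)$. In Regime I this makes their relative perturbations $O(\sqrt{\log N/\lambda})=o(\zeta)$.

For a regular model, the two eigenvalue bounds turn the same estimates into
$$\|b_d\|^2=O(\log N/n_d),\qquad\|a_l\|^2/\mu_l^2=O\big(\log N/(n_+\mu_l)\big).$$
Both are $o(\zeta^2)$, because $n_d\ge L'\lambda_0$ and $n_+\mu_l\ge M'\lambda_0$ outside the exceptional sets. In either regime, $\tilde\Psi=\Phi'\theta'+a'b'$ is thus stochastic, has rank at most $r$, and lies in the box. Letting $\delta\to0$ proves (4).

For a regular model, $\tilde\Psi$ is also a pLSI model with $r$ topics. Put $\omega'=2\kappa\omega$. Replace the first topic by $\phi=\Phi'_{\cdot1}-\omega'\sum_ia'_{\cdot i}$. Add the topics $\phi+a'_{\cdot i}$ with weights $b'_{id}+\omega'\theta'_{1d}$, subtracting these weights from that of $\phi$. The product is still $\tilde\Psi$, and all factors are nonnegative for large $N$. The upper bound holds for this smaller class automatically. ∎

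## VI. Conclusion

A spurious topic gains $(\sqrt L+\sqrt M)^2$ in deviance, independently of the true model. This value calibrates the likelihood ratio test, the penalty, and the KL confidence constraint.

Several questions remain open. Our results are first order, with fixed $T$ and $R$, and do not decide AIC at $L=M$. They concern the likelihood maximum and give no efficient algorithm for finding it. The unrestricted limit for short documents is also unknown, and the example in Section IV shows that it can be different.

## Appendix A
## Proof of Lemma 5

*A uniform Bernstein bound.* Let the entries of $f$ be fixed polynomials of degree at most four in $p$ real parameters. With probability at least $1-e^{-p}$, for all parameter values,
$$\Big|\sum(n_{ld}-\Lambda_{ld})f_{ld}\Big|\le C\Big[\Big(p\sum\Lambda_{ld}f_{ld}^2\Big)^{1/2}+p\max|f_{ld}|\Big].\tag{6}$$

We use Barvinok's dimension argument [19]. Let $z(f)$ be the sum divided by the bracket. Bernstein's inequality over the independent words gives $Ez(f)^{2p}\le C^{2p}$. The random variables $z(f)^{2p}$ span a space of dimension at most $\binom{9p}{p}\le2^{9p}$. Choose among them a basis whose absolute determinant is at least half the supremum. Cramer's rule gives $z(f)^{2p}\le2\sum_iz(f_i)^{2p}$ for all $f$. Markov's inequality proves (6). The argument also applies to $G$ and $G^0$, without the maximum term. This proves part 3.

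*Quadratic approximation.* Put $Z_{ld}=(n_{ld}-\Lambda_{ld})/\sqrt{\Lambda_{ld}}$. On $\mathcal X_\rho$, Taylor's formula gives
$$\ell(X)=2\langle Z,X\rangle-(1+O(\zeta))\sum n_{ld}f_{ld}^2 .$$
Apply (6) to $f$ and $f\circ f$, with $p=\rho N$. W.h.p., uniformly in $X$,
$$\ell(X)=2\langle Z,X\rangle-\|X\|_F^2+O(\zeta)(p+\|X\|_F^2)\le Cp-\|X\|_F^2/2 .$$
On $A_0\times B_0$ we may take $p=\lceil2\rho\delta N\rceil$. This proves part 1.

*Gaussian comparison.* We interpolate a smoothed maximum, in the spirit of [20]. The weights are bounded above and below on the support of $\mathcal X$. Hence $\mathcal X$ contains an $\eta\sqrt N$-net $\mathcal N$ with $\log|\mathcal N|\le C_\eta N$. By (6), passing to the net changes either quadratic supremum by $O(\eta N)+o(N)$ w.h.p. Define
$$F(S)=\beta^{-1}\log\sum_{X\in\mathcal N}\exp\big(\beta(2\langle S,X\rangle-\|X\|_F^2)\big).$$
For a large fixed $\beta$, this is within $\eta N$ of the maximum over $\mathcal N$. The normalized summands define a law $\gamma_S$ on $\mathcal N$, and
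$$F''(S)[\xi,\xi]=4\beta\,\mathrm{Var}_{\gamma_S}\langle\xi,X\rangle .$$

Write $Z=\sum_i\xi_i$ as a sum of independent centered contributions of single words. For $X\in\mathcal N$,
$$|\langle\xi_i,X\rangle|\le2\zeta,\qquad\sum_iE\langle\xi_i,X\rangle^2\le\|X\|_F^2 .$$
Adding or removing a fraction of one word changes $\gamma_S$, and hence $F''$, by a factor between $e^{-8\beta\zeta}$ and $e^{8\beta\zeta}$.

Let $S_u=\sum_ib_i\xi_i+\sqrt{1-u}\,G^0$, with independent Bernoulli($u$) variables $b_i$. Let $S_u^{-i}$ omit word $i$, and let $\xi'_i$ be an independent copy of $\xi_i$. Since $Z$ and $G^0$ have the same covariance,
$$\frac d{du}EF(S_u)=\sum_iE\Big[F(S_u^{-i}+\xi'_i)-F(S_u^{-i})-\tfrac12F''(S_u)[\xi'_i,\xi'_i]\Big].$$
The first-order Taylor terms have mean zero. The second-order remainders are within a factor $e^{\pm16\beta\zeta}$ of the subtracted terms, whose expectations sum to $O(\beta N)$. Hence $EF(Z)-EF(G^0)=o(N)$.

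The Efron–Stein inequality and the same comparison of laws give
$$\mathrm{Var}\,F(Z)\le\sum_iE\big(F(Z)-F(Z-\xi_i)\big)^2\le4e^{24\beta\zeta}\max_{\mathcal N}\|X\|_F^2=O(N).$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,F(G^0)=O(N)$. Letting $\eta\to0$ proves part 2. ∎

## Appendix B
## Proof of Lemma 6

Fix a block and a nonnegative array $\tilde\Lambda$ of fitted counts on it. Let $\ell_1$ be its contribution to $\ell$. The multinomial generating function and $1+x\le e^x$ give
$$Ee^{\ell_1/4}\le e^{-h/2},\qquad h=\sum\big(\tilde\Lambda_{ld}^{1/2}-\Lambda_{ld}^{1/2}\big)^2 .$$

Fix $m\ge1$. The block $A_1\times B_1$ has at most $m$ rows and $m$ columns. The fitted counts on it have rank at most $r$ and Frobenius norm at most $n_+$. A net for the factors gives a list of at most $n_+^{Cm}$ blocks and arrays, such that every candidate is dominated by a listed array with entrywise excess at most $1/n_+$.

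Passing to that array lowers $\ell_1$ by at most $2LM/n_+\le2$. Each large cell still has $|f_{ld}|\ge\zeta/2$, so $h\ge h_m:=m\zeta^2\lambda/25$. For each such array, $P(\ell_1\ge-h_m)\le e^{-h_m/4}$. The total failure probability is at most
$$\sum_{m\ge1}\big(n_+^Ce^{-\zeta^2\lambda/100}\big)^m\to0 .$$
Finally, $2-h_m\le-m\zeta^2\lambda/30$ for large $N$. ∎

## Appendix C
## Proof of Theorem 4, part 2

We use the second moment method, as for spiked matrices in [21]. Choose $c'\in(c,1)$ and a small $\delta$, and take $S,u,v,e$ from Section V-D. Let $s,s'$ be independent uniform sign vectors, conditioned on $|\langle s,e\rangle|\le2$. This event has probability at least $3/4$. Put $\tilde s=s-\langle s,e\rangle e$, and define $\Psi'$ by the standardized perturbation
$$X=t\sqrt S\circ(\tilde s\,s'^\top),\qquad t^2=c'/\sqrt{L'M'} .$$
Then $\Psi'$ is stochastic, has rank at most $T+1$, and satisfies $\Psi'_{ld}/\Psi_{ld}=1+O((N\lambda)^{-1/2})$.

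*Indistinguishability.* For independent draws $X,X^*$, the null expectation of the product of their likelihood ratios is
$$\prod_d\big(1+\langle X_{\cdot d},X^*_{\cdot d}\rangle/n_d\big)^{n_d}\le e^{\langle X,X^*\rangle}.$$
Here $\langle X,X^*\rangle=(y+z)^\top Fy'$, where $F=t^2S$, the vectors $y,y'$ are entrywise products of the sign vectors, and $\|z\|\le8$. By (5), $\|F\|=c'$ and $\|F\|_F=O(1)$.

Averaging over $y'$ gives at most
$$\exp(\|F^\top(y+z)\|^2/2)\le C\exp\big(\|F^\top y\|^2/(2c')\big).$$
Removing the conditioning costs a constant factor. For uniform signs $y$, the last exponential has mean at most $\det(I-F^\top F/c')^{-1/2}=O(1)$. The mixture likelihood ratio therefore has bounded second moment. By Cauchy–Schwarz, vanishing size implies vanishing average power.

*Separation.* Reducing the trimming level preserves the hypothesis on $\Psi$. Take a level $\delta'\le\delta$, and form $A,B$ by adding at most $\delta'N$ indices to $A_0,B_0$. Use the projections of Section V-C, built from $\Theta$.

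Outside $A$, the range of $P'$ has bounded dimension. Hoeffding's inequality and a union bound over $A$ give $\|P'(u\circ s)\|\le\eta\sqrt N$ for all $A$ w.h.p., where $\eta\to0$ as $\delta'\to0$. The same holds for $Q'(v\circ s')$.

Let $\Theta'=\Theta+t(u\circ\tilde s)(v\circ s')^\top$. Suppose that $Y$ has rank at most $T$ and $\|W\circ(Y-\Theta')^\circ\|_F^2\le\sqrt{LM}$. Lemma 8 gives $\|PYQ\|_F=o(\sqrt N)$. Therefore
$$\begin{aligned}(1+\delta)\|W\circ(Y-\Theta')^\circ\|_F&\ge\|\bar W\circ(P(Y-\Theta')Q)\|_F\\&\ge(1-\delta)\,t\sqrt{L'M'}-C_\kappa\eta\sqrt N-o(\sqrt N).\end{aligned}$$
Now $t^2L'M'=c'\sqrt{L'M'}$, and the chi-square weights of $\Psi'$ and $\Psi$ agree up to $1+o(1)$. Choosing first $\delta$ and then $\delta'$ small gives $\Delta_T(\Psi')\ge c\sqrt{LM}$ w.h.p. ∎
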